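# Higher-order organization from motif over-expression in random networks

Claude

*Autonomous unpublished manuscript*

**Network motifs are found by counting subgraphs, and motif clusters are found by partitioning nodes. Here we prove that an excess in the count can force a cluster. Take a uniformly random network on $n$ nodes, possibly directed or signed, whose prescribed degrees all have the same order $d=o(n)$. Condition on a motif exceeding its expected count by a fixed factor. Suppose that the motif's underlying graph is regular of degree at least two, as for directed triangles and the bi-fan, and that each of its subgraphs is expected far more than $n$ times. Then, with high probability, a set of $o(n)$ nodes holds essentially all of the excess and has motif conductance at most a fixed power of $d/n$. If the excess is small, no set has small edge conductance. For sufficiently large $d$, a combinatorial criterion decides, ties aside, which other motifs with a cycle form such clusters. For triangles in $d$-regular graphs with $n^{1/3}\ll d\ll n$, the number of edge-based communities is exactly the integer part of the over-expression factor.**

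A small subgraph is called over-expressed when it occurs more often in a network than in a random network with the same degrees [1]. Benson, Gleich, and Leskovec [2] added a second kind of analysis, which searches for sets of nodes that few instances of the motif cross. In their case studies the two properties appear together. The over-expressed bi-fan picks out a cluster of *C. elegans* neurons. Feedforward loops in yeast fall into small separate groups, as had been seen earlier in *E. coli* [3]. It is natural to ask whether such clusters are a second fact about a network or a consequence of the first.

Here we answer this question for typical networks with comparable degrees. We start from the degree-preserving null model used to define over-expression, and we condition only on the event that a motif $M$ occurs at least $1+\delta$ times as often as expected, for a fixed $\delta>0$. The condition says nothing about where the instances lie. We then examine the motif conductance of [2],

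$$\phi_M(S)=\mathrm{cut}_M(S)\big/\min\big(\mathrm{vol}_M(S),\mathrm{vol}_M(\bar S)\big).\tag{1}$$

The numerator counts instances with anchor nodes on both sides, and the volume counts anchor nodes of instances. By default every node of the motif is an anchor. Throughout, all prescribed degrees are within a constant factor of $d=o(n)$. The motif contains a cycle, and each of its subgraphs is expected far more than $n$ times.

The outcome depends on which part of the motif is cheapest to over-produce. For a subgraph $H$ with $v_H$ nodes, $e_H$ edges, and fractional vertex cover number $\tau_H$, consider the ratio $(e_H-v_H)/\tau_H$, which appears in work of Gunby [4]. We call its maximum the *index* of the motif and call the maximizers *critical*.

Our main result is that over-expression forces a cluster when every critical subgraph contains all the anchors (Theorem 7). The cluster has $o(n)$ nodes, holds essentially all of the excess, and has motif conductance at most $(d/n)^c$ for a constant $c>0$. Some irregular motifs need a further lower bound on $d$, given in Section S1.2. The theorem covers all seven directed triangles for $d\gg n^{1/3}$, the bi-fan for $d\gg n^{1/4}$, the semi-clique for $d\gg n^{2/5}$, and the $k$-clique for $d\gg n^{1-2/k}$. The unconditioned null model has no such cluster (Proposition 8).

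The organization that appears is of higher order. If the index is positive or $\delta$ is small, the network remains an edge expander (Theorem 10). Above an explicit power of $n$ in the degree, two more statements hold for cuts with substantial motif volume on both sides (Theorem 11). First, every motif of smaller index has conductance bounded away from zero. Thus an excess of 5-cliques creates a 5-clique cluster but no substantial 4-clique or triangle cluster. Second, the main result has a converse. If no critical subgraph contains all the anchors, the conductance for $M$ itself is at least an inverse power of $\log(n/d)$.

For triangles in regular graphs we locate the point at which edges begin to see the structure. With $n^{1/3}\ll d\ll n$, exactly $\lfloor1+\delta\rfloor$ eigenvalues of the ordinary normalized Laplacian tend to zero (Theorem 12). A triangle cluster therefore appears at any fixed excess, whereas a sparse edge cut first appears when the triangle count is doubled.

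The proof of the main result has three steps:

- Step 1: Bound the probability of over-expression from below by planting a dense structure. Any much rarer event can then be ignored.
- Step 2: Show that the network contains a small subgraph whose high-degree nodes enclose the excess and cut few instances.
- Step 3: Show that the rest of the network keeps a constant fraction of its usual instances.

Simulations and statistical physics have long suggested that enforcing many triangles breaks a network into communities [5, 6]. Van der Hoorn, Lippner, and Mossel [7] proved this for regular graphs of small degree that have a constant fraction of the maximum possible number of triangles. At that level the groups are near-cliques and are already edge communities. For a constant-factor excess, Bhattacharya and Dembo [8] and Gunby [4] estimated the probability of over-expression in denser random regular graphs. Harel, Mousset, and Samotij [9] described the conditioned network for cliques in the Erdős–Rényi model, where degrees are free and hubs can carry the excess. Our results describe the cuts of the conditioned degree-preserving model, for induced, directed, signed, and anchored motifs.

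They show that a low-conductance cluster of an over-expressed motif need not be evidence of anything beyond the over-expression. The results are asymptotic and do not cover heavy-tailed or bounded degrees. We also leave open the tied case, in which some critical subgraphs contain all the anchors and others do not.

## S1 Definitions and the null model

### S1.1 Definition of networks and motifs

Fix a finite set of edge types with an involution $t\mapsto\bar t$. A *network* is a simple graph in which each ordered adjacent pair $(u,v)$ has a type $t$, and $(v,u)$ has type $\bar t$. One type gives undirected graphs. The types out, in, and mutual give directed graphs, and further types encode signs. We write $\Gamma\subseteq G$ if every edge of $\Gamma$ is an edge of $G$ with the same type. Edge conductance ignores types.

A *motif* $M$ is a fixed connected network on $\{1,\dots,k\}$ with a set of at least two anchors. An *embedding* is an injective map $\psi$ with $\psi(M)\subseteq G$. It is an *instance* if its image spans no other edge. Each instance in the sense of [2] corresponds to the same number of these maps, so counting maps changes neither conductance nor over-expression.

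Let $d_t(u)$ be the prescribed number of pairs $(u,v)$ of type $t$. The *null model* is the uniform distribution on networks $G$ on $n$ nodes with these degrees, and we assume that one exists. Let $N_M$ be the number of instances and let $\mu_M=\mathbb E N_M$. A set $S$ is *$\beta$-substantial* for $M$ if both $\mathrm{vol}_M(S)$ and $\mathrm{vol}_M(\bar S)$ are at least $\beta\mu_M$.

### S1.2 Definition of the index and standing assumptions

A *subgraph* $H$ of a motif is a nonempty set of its edges together with their end points, with types ignored. Let $\tau_H$ be the minimum of $\sum_i x_i$ over $x\ge0$ with $x_i+x_j\ge1$ on every edge. By duality this is the fractional matching number, and $\tau_H\le v_H/2$. The index is

$$\gamma(M)=\max_H\,(e_H-v_H)/\tau_H .$$

From now on, $M$ contains a cycle, so that $\gamma=\gamma(M)\ge0$. We write $\mu=\mu_M$ and

$$p=d/n,\qquad \nu_H=n^{v_H}p^{e_H}=d^{v_H}p^{e_H-v_H},\qquad \sigma(H)=\gamma\tau_H-(e_H-v_H).$$

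The critical subgraphs of $M$ are those with $\sigma(H)=0$. Any graph with $\sigma(H)=0$ has $e_H\ge v_H$ and so contains a cycle. We always assume the following as $n\to\infty$.

- **(A)** For a constant $K$, we have $d\le d_t(u)\le Kd$ for all $u$ and $t$, and $p\to0$.
- **(B)** Every subgraph $H$ of $M$ has $\nu_H/n\to\infty$.
- **(C)** Either $dp^\gamma\ge1$, or some critical subgraph has $v_H=2\tau_H$.

Suppose that $M$ is $r$-regular with $r\ge2$. Every subgraph has $e_H\le r\tau_H$ and $v_H\ge2\tau_H$. Equality in both makes $H$ $r$-regular, so $H=M$. Hence $\gamma=r-2$, the only critical subgraph is $M$, and (C) holds automatically. The semi-clique ($K_4$ minus an edge) is also its own only critical subgraph, with $\gamma=1/2$ and $v_H=2\tau_H$.

Fix $\delta>0$ and set

$$\mathcal E=\{N_M\ge(1+\delta)\mu\},\qquad m_0=d^2p^\gamma,\qquad \Lambda=\log^2(1/p),\qquad m=\Lambda m_0 .$$

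Constants may depend on every fixed parameter. Applied to a cycle, (B) gives $d\ge n^{1/k}$ for large $n$. In the two cases of (C) we have $m_0\ge d$ or $m_0=\nu_H^{2/v_H}$, so $m_0\to\infty$. Finally, since $\tau_H\le v_H/2$,

$$\nu_H\ge m_0^{\,v_H/2}\qquad\text{whenever }\sigma(H)\ge0.\tag{S1}$$

### S1.3 Review of edge probabilities in the null model

The following estimate is the standard switching argument [10, 11]. We include the proof because our edges have types. Write $D_t=\sum_u d_t(u)$, and let $e(\Gamma)$ be the number of edges of $\Gamma$.

**Lemma 1.** *Suppose that $\Pr(\Gamma\subseteq G)>0$ and that $\xi=p+e(\Gamma)/(nd)$ is below a small constant. Let $u\ne v$ be nonadjacent in $\Gamma$. Let $a$ and $b$ be the parts of $d_t(u)$ and $d_{\bar t}(v)$ not used by $\Gamma$. Then*

$$\Pr\big((u,v)\text{ has type }t\mid\Gamma\subseteq G\big)=(1+O(\xi))\,ab/D_t .$$

*Proof.* Among the networks containing $\Gamma$, let $\mathcal G_1$ be those in which $(u,v)$ has type $t$. Let $\mathcal G_0$ be those in which $u$ and $v$ are nonadjacent.

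Given a member of $\mathcal G_1$, choose a pair $(x,y)$ of type $t$ outside $\Gamma$ and disjoint from $\{u,v\}$, such that $uy$ and $xv$ are non-edges. Replace $(u,v),(x,y)$ by $(u,y),(x,v)$, both of type $t$. This gives a member of $\mathcal G_0$, and there are $D_t-O(e(\Gamma)+d^2)$ choices.

To reverse a switch from a member of $\mathcal G_0$, choose $(u,y)$ and $(x,v)$ of type $t$ outside $\Gamma$. There are $ab$ choices, and a choice fails only if $x=y$ or $xy$ is an edge. Double counting gives the upper bound.

Repeated use of the upper bound shows that the expected number of failing choices is

$$O(ab/n^2)\cdot\big(n+e(\Gamma)+n^2p\big)=O(p\,ab).$$

It also shows that $\mathcal G_0$ has conditional probability $1-O(p)$. The same double count now gives the lower bound. ∎

For an injective map $\psi$, let $q(\psi)$ be the product of $d_t(u)d_{\bar t}(v)/D_t$ over the edges of $\psi(M)$. By Lemma 1, $\psi$ is an instance with probability $(1+o(1))q(\psi)$. Hence $\mu=(1+o(1))\sum_\psi q(\psi)=\Theta(n^kp^{e_M})$. The same holds for any other motif.

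## S2 Derivation of motif clusters from over-expression

### S2.1 The cost of over-expression

We first show that planting $O(m_0)$ edges is enough to over-express the motif.

**Lemma 2.** *We have $\Pr(\mathcal E)\ge p^{O(m_0)}$. If $\gamma=0$, there is $\delta_0>0$, depending only on $M$, $K$, and the types, such that $\Pr(\mathcal E)\ge p^{d^2/16}$ for $\delta<\delta_0$ and large $n$.*

*Proof.* Fix $\zeta>0$ and $\delta'>\delta$. Suppose that $\Gamma$ has $O(d)$ non-isolated nodes and maximum degree at most $(1-\zeta)d$. Suppose also that, given $\Gamma\subseteq G$, at least $\delta'\mu$ instances are expected to meet these nodes.

By Lemma 1, $\Pr(\Gamma\subseteq G)\ge\Omega(p)^{e(\Gamma)}$, and the instances avoiding these nodes contribute another $(1-o(1))\mu$ in expectation. Since $N_M\le n^k$, we get $\Pr(\mathcal E\mid\Gamma\subseteq G)=\Omega(\mu/n^k)$. Therefore

$$\Pr(\mathcal E)\ge p^{(1+o(1))e(\Gamma)+O(1)}.\tag{S2}$$

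Choose a critical $H$ and an optimal fractional cover $x$ with $dp^{\gamma x_i}\ge1$ for all $i$. In the first case of (C), any choice works. In the second case, take $x\equiv1/2$. Replace node $i$ of $H$ by $\lceil dp^{\gamma x_i}/(4k)\rceil$ nodes, and replace each edge by a complete bipartite graph of the type it has in $M$. This blow-up has maximum degree at most $d/2$ and $O(m_0)$ edges. The number of ways to pick one node from each part is

$$\Omega(d^{v_H}p^{\gamma\tau_H})=\Omega(\nu_H).$$

Let $\Gamma$ consist of a constant number of disjoint blow-ups. For each pick, the remaining nodes of $M$ can be placed outside the blow-ups in $(1-o(1))n^{k-v_H}$ ways. By Lemma 1, each resulting map is an instance with conditional probability $\Omega(p^{e_M-e_H})$. So each blow-up contributes at least $\delta_0\mu$, for a constant $\delta_0$ that does not depend on their number.

Take $\lfloor\delta/\delta_0\rfloor+1$ blow-ups and apply (S2). If $\gamma=0$ and $\delta<\delta_0$, there is one blow-up, and it has at most $(1+o(1))d^2/32$ edges. ∎

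Call an event *negligible* if its probability is at most $p^{\omega m_0}$ for some $\omega\to\infty$. By Lemma 2, a negligible event has probability $o(1)$ given $\mathcal E$.

### S2.2 Counting instances relative to a seed

A *seed* is a network $\Gamma$ with at most $m$ edges and $\Pr(\Gamma\subseteq G)>0$. Its maximum degree is $O(d)$.

The next lemma is a form of the high-moment method of Janson, Oleszkiewicz, and Ruciński [12], as developed with seeds in [9]. We let the quantity being counted depend on the seed, so that the seed can select the cut.

**Lemma 3.** *For every seed $\Gamma$, let $X_\Gamma=\sum_F w_\Gamma(F)\mathbf 1(F\subseteq G)$, where the weights are nonnegative and each $F$ has at most $r$ edges. Suppose that $\mathbb E(X_\Gamma\mid\Gamma\subseteq G)\le b$ for every seed, where $b>0$. Then for $\lambda>1$, with probability at least $1-\lambda^{-m/r}$, some seed $\Gamma\subseteq G$ has $X_\Gamma\le\lambda b$.*

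*Proof.* Put $j=\lfloor m/r\rfloor+1$ and

$$Z=\sum_{F_1,\dots,F_j\subseteq G}\ \prod_{i=1}^j w_{\Gamma_{i-1}}(F_i),\qquad \Gamma_i=F_1\cup\dots\cup F_i .$$

Here $\Gamma_0$ is empty and every $\Gamma_{i-1}$ is a seed. A given sequence lies in $G$ with probability $\prod_i\Pr(F_i\subseteq G\mid\Gamma_{i-1}\subseteq G)$. Summing over $F_j$, then $F_{j-1}$, and so on, gives $\mathbb EZ\le b^j$.

If every seed in $G$ has $X_\Gamma>\lambda b$, the same order of summation gives $Z>(\lambda b)^j$. Markov's inequality completes the proof. ∎

For constant $r$ and $\lambda\ge1+\Lambda^{-1/4}$, the exceptional event is negligible.

Fix $a\in(0,1)$. Let $S_a(\Gamma)$ be the set of nodes whose degree in $\Gamma$ exceeds $p^am/d$. Then

$$|S_a(\Gamma)|\le2dp^{-a}=2np^{1-a}.$$

The *overlap* of an embedding is the set of motif edges that it sends to edges of $\Gamma$. The following lemma sorts embeddings by their overlap. Its last clause is the reason that few instances are cut.

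**Lemma 4.** *Let $M'$ be a motif with $k'$ nodes and $\gamma(M')\le\gamma$, and write $\mu'=\mu_{M'}$. Let $\Gamma$ be a seed and $T$ a set of nodes. Given $\Gamma\subseteq G$, the following bounds hold in expectation.*

1. *At most $(1+o(1))\mu'$ embeddings have empty overlap. Of these, $O(\mu'|T|/n)$ send a given motif node into $T$, and $O(p\mu')$ are not instances.*
2. *For each subgraph $H$ of $M'$, there are $O(\Lambda^{k'}p^{\sigma(H)}\mu')$ embeddings with overlap $H$. The bound gains a factor $|T|/n$ if a given motif node outside $H$ must be sent into $T$. It gains a factor $p^a$ if a given node of degree at least two in $H$ must be sent outside $S_a(\Gamma)$.*

*Proof.* By Lemma 1, a map with empty overlap is an embedding with conditional probability at most $(1+o(1))q(\psi)$. This gives the first two claims of part 1. A fraction $O(m/n^2)=O(p)$ of all maps have an edge of $\Gamma$ inside their image. For the other maps, an additional edge costs a factor $O(p)$. This gives the third claim.

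For part 2, each homomorphism from $H$ to $\Gamma$ extends to $O(n^{k'-v_H}p^{e_{M'}-e_H})=O(\mu'/\nu_H)$ embeddings with overlap $H$, in expectation. Restricting an outside node to $T$ multiplies this bound by $|T|/n$. It remains to count homomorphisms, which we do in the manner of Alon [13].

Some maximum fractional matching of $H$ is supported on node-disjoint edges of weight $1$ and odd cycles with weight $1/2$ on each edge [14]. These cover $2\tau_H$ nodes and meet every component. An edge has at most $2m$ images. An $\ell$-cycle has at most $\operatorname{tr}A^\ell\le(\operatorname{tr}A^2)^{\ell/2}\le(2m)^{\ell/2}$ images, where $A$ is the adjacency matrix of $\Gamma$. The other nodes can be placed one at a time next to a placed node, in $O(d)$ ways each. The number of homomorphisms is thus

$$O\big(d^{v_H}(m/d^2)^{\tau_H}\big)=O\big(\Lambda^{k'}p^{\sigma(H)}\nu_H\big).$$

Now suppose that $x$ has degree at least two in $H$ and must be sent outside $S_a(\Gamma)$. We choose two neighbors $y,z$ of $x$ and delete all three nodes from the matching. After any one deletion, a matching of the same form remains whose weight is smaller by at most $1$. There are three cases.

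- If $x$ is uncovered, take any $y$ and $z$. The loss is at most $2$.
- If $x$ is on an edge of weight $1$, let $y$ be its partner. The loss is at most $2$.
- If $x$ is on an odd cycle, take its two neighbors on the cycle. The loss is $3/2$.

The remaining weight $\tau'$ satisfies $\tau_H\le\tau'+2\le k'$. The path $yxz$ has at most $2m\cdot p^am/d$ images. Placing the rest as before gives

$$O\big(p^am^2d^{-1}\cdot m^{\tau'}d^{\,v_H-3-2\tau'}\big)=O\big(p^ad^{v_H}(\Lambda p^\gamma)^{\tau'+2}\big)=O\big(p^a\Lambda^{k'}p^{\sigma(H)}\nu_H\big).\qquad∎$$

### S2.3 Instances in the rest of the network

The denominator of (1) requires motif volume on both sides of a cut. The next lemma supplies it. The proof places a graph with independent edges inside most of $G$, an idea taken from the sandwiching of random regular graphs [15].

**Lemma 5.** *Let $M'$ be as in Lemma 4, and let $\Phi$ be the minimum of $\nu_H$ over its subgraphs. There is a constant $C$ with the following property. Suppose that $\Lambda^{-O(1)}\le\varepsilon\le1/2$ and $\varepsilon^C\Phi/n\to\infty$. Then, outside a negligible event, for all disjoint sets $U_1,\dots,U_{k'}$ of at least $\varepsilon n$ nodes each, at least $\varepsilon^C\mu'$ instances send every $i$ into $U_i$.*

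*Proof.* We first control embeddings that are not instances. Let $X_\Gamma$ count the pairs formed by an embedding that avoids $S_{1/2}(\Gamma)$ and an additional edge inside its image. An overlap with $\sigma(H)=0$ has a node of degree at least two. Lemma 4 therefore bounds the conditional mean of $X_\Gamma$ by $p^{\Omega(1)}\mu'$. By Lemma 3, outside a negligible event, there is a set $S$ of at most $2n\sqrt p\le\varepsilon n/4$ nodes such that only $p^{\Omega(1)}\mu'$ embeddings avoiding $S$ fail to be instances.

Next, reveal the edges of $G$ in uniformly random order. All networks in the null model have the same number of edges. So, given the revealed part $\Gamma$, the next typed edge is $f$ with probability proportional to $\Pr(f\in G\mid\Gamma\subseteq G)$.

We generate this sequence by giving every pair of nodes an independent Poisson clock of rate one. When a currently nonadjacent pair rings, we add the typed edge $f$ on that pair with probability

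$$\pi_f=\Pr(f\in G\mid\Gamma\subseteq G)/(C_1p).$$

We use the clocks until time $\theta=c_1\varepsilon p$ or until $\theta n^2$ edges are present, and then continue the sequence directly. For small $c_1$ and large $C_1$, Lemma 1 shows that the $\pi_f$ on a pair sum to at most $1$. It also shows that each is at least a constant $c_2>0$ when both end points have current degree at most $d/2$. Each ring carries an independent uniform mark in $[0,1]$. We fix disjoint intervals of length $c_2$, one for each type, and let a mark in an interval produce that type whenever the degree condition holds.

Define a network $R$ by giving a pair type $t$ if its *first* ring precedes $\theta$ and has its mark in the interval for $t$. The pairs of $R$ are independent, and each type has probability $\Theta(\varepsilon p)$.

Except with probability $e^{-\Omega(\varepsilon nd)}$, fewer than $\theta n^2$ rings precede $\theta$. In that case the set $B$ of nodes whose degree exceeds $d/2$ at time $\theta$ has at most $4c_1\varepsilon n\le\varepsilon n/4$ members. A pair is nonadjacent before its first ring, so every edge of $R$ that avoids $B$ belongs to $G$.

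Fix disjoint sets $U'_i$ of at least $\varepsilon n/2$ nodes each, and let $X$ count the embeddings in $R$ that send every $i$ into $U'_i$. Janson's inequality [16] states that

$$\Pr(X\le\mathbb EX/2)\le\exp\big(-(\mathbb EX)^2/8\Delta\big),$$

where $\Delta$ is the expected number of ordered pairs of these embeddings, possibly equal, that share an edge. Here $\mathbb EX\ge\varepsilon^{O(1)}\mu'$. Summing over the shared subgraph gives $\Delta=O(\mu'^2/\Phi)$. A union bound over at most $(k'+1)^n$ choices of sets leaves a failure probability of $\exp(-\Omega(\varepsilon^C\Phi))$, if $C$ is large enough.

These failure events are negligible because $\Phi\ge m_0p^{-1/3}$. Indeed, a single edge has $\nu_H=nd\ge m_0/p$. Any other subgraph has $\nu_H\ge m_0^{3/2}$ by (S1) and $\nu_H\ge n$ by hypothesis, so $\nu_H\ge m_0n^{1/3}$.

Finally, take $U'_i=U_i\setminus(S\cup B)$ and discard the $p^{\Omega(1)}\mu'$ embeddings that are not instances. ∎

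### S2.4 The motif cluster

We now choose the weights in Lemma 3 so that cut instances are heavily penalized.

**Lemma 6.** *Suppose that every critical subgraph contains all the anchors, and fix $a\in(0,1)$. There is $c>0$ such that, outside a negligible event, some set $S$ of at most $2dp^{-a}$ nodes has the following properties. We have $\mathrm{cut}_M(S)\le p^{2c}\mu$, and at most $(1+o(1))\mu$ instances have an anchor outside $S$.*

*Proof.* Every anchor has degree at least two in every critical $H$. Otherwise, deleting its only edge would leave a subgraph $H'$ with

$$e_{H'}-v_{H'}\ge e_H-v_H=\gamma\tau_H\ge\gamma\tau_{H'}.$$

Then $H'$ would be critical and would omit the anchor.

Let $Y_\Gamma$ count the embeddings with an anchor outside $S_a(\Gamma)$. Let $Y'_\Gamma$ count those that also have an anchor inside. We bound their conditional means with Lemma 4.

- A noncritical overlap contributes $O(\Lambda^kp^{\sigma(H)}\mu)$ to each, with $\sigma(H)>0$.
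- A critical overlap contributes $O(\Lambda^kp^a\mu)$ to each, by the previous paragraph.
- The empty overlap contributes at most $(1+o(1))\mu$ to $Y_\Gamma$ and $O(p^{1-a}\mu)$ to $Y'_\Gamma$.

For small $c>0$, the two means are therefore at most $(1+o(1))\mu$ and $p^{4c}\mu$. Apply Lemma 3 with

$$X_\Gamma=Y_\Gamma+p^{-3c}Y'_\Gamma,\qquad\lambda=1+\Lambda^{-1/4}.$$

Outside a negligible event, some seed in $G$ has $X_\Gamma\le(1+o(1))\mu$. Take $S=S_a(\Gamma)$. ∎

Our main result follows by combining the lemmas.

**Theorem 7 (Over-expression forces a motif cluster).** *Assume (A)–(C), and suppose that $M$ has a cycle and that every critical subgraph contains all the anchors. Fix $\delta>0$ and $a\in(0,1)$. There are $c,\beta>0$ such that, given $N_M\ge(1+\delta)\mu$, with probability $1-o(1)$ some set $S$ satisfies the following.*

1. *It has at most $2dp^{-a}=o(n)$ nodes.*
2. *It contains all anchors of at least $N_M-(1+o(1))\mu\ge(\delta-o(1))\mu$ instances.*
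3. *It is $\beta$-substantial, and $\phi_M(S)\le(d/n)^c$.*

*Proof.* By Lemma 2 we may ignore negligible events. Lemma 6 gives parts 1 and 2 and the bound $\mathrm{cut}_M(S)\le p^{2c}\mu$. By (B), Lemma 5 applies to $M$ with $\varepsilon=1/(2k)$. Choosing all $U_i$ inside $\bar S$ gives $\mathrm{vol}_M(\bar S)=\Omega(\mu)$, and part 3 follows. ∎

Conductance in the weighted motif graph of [2] lies between $\phi_M$ and $k\phi_M$. By Cheeger's inequality, the spectral algorithm of [2], run on all nodes of positive motif volume, then returns a set of motif conductance $O(p^{c/2})$.

## S3 Comparison against the null model, edges, and other motifs

### S3.1 The unconditioned null model

The cluster in Theorem 7 is created by the conditioning.

**Proposition 8.** *Assume (A)–(C), fix $\beta>0$, and let $\eta_n\to0$. In the null model, with probability $1-o(1)$, no $\beta$-substantial set has $\phi_M(S)\le\eta_n$.*

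*Proof.* Consider two embeddings that share $w\ge1$ nodes and $e$ edges. The expected number of such pairs is $O(\mu^2/(n^wp^e))$, which is $O(\mu^2/n)$ by (B). Hence $\sum_u\mathrm{vol}_M(\{u\})^2$ has mean $O(\mu^2/n)$.

Fix $\rho>0$. With probability at least $1-\rho$, this sum is $O(\mu^2/n)$ and $N_M=O(\mu)$, with constants depending on $\rho$. By Cauchy–Schwarz, both sides of a $\beta$-substantial cut then have $\Omega(n)$ nodes. Outside a negligible event, Lemma 5 gives $\Omega(\mu)$ cut instances, so the conductance is $\Omega(1)$. Since $\rho$ is arbitrary, the claim follows. ∎

### S3.2 Edge conductance

By Lemma 1, if $\ell$ is at most a small constant times $nd$, then

$$\Pr(\text{some }s\text{ nodes span at least }\ell\text{ edges})\le\binom ns\big(O(s^2p/\ell)\big)^\ell.\tag{S3}$$

This bounds the probability of a small edge community.

**Lemma 9.** *Fix $\zeta\in(0,1)$ and $b>0$. There is $\varepsilon_0>0$ such that, except with probability at most $p^{((1-\zeta)b/2-o(1))d^2}$, every set of $s\in[bd,\varepsilon_0n]$ nodes spans fewer than $(1-\zeta)sd/2$ edges.*

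*Proof.* For a given $s$, the bound (S3) is at most $(en/s)^s(C's/n)^{(1-\zeta)sd/2}$ for a constant $C'$. Take $\varepsilon_0\le1/(eC')$ small enough for (S3) to apply. Since $d\to\infty$, the negative logarithm of this bound is

$$(1-o(1))(1-\zeta)\tfrac d2\,s\log\big(n/(C's)\big).$$

The function $s\log(n/(C's))$ is increasing on the range, so it is smallest at $s=bd$. The sum over $s$ is absorbed because $d\ge n^{1/k}$. ∎

**Theorem 10.** *Assume (A)–(C). Suppose that $\gamma>0$, or that $\gamma=0$ and $\delta<\delta_0$. Given $\mathcal E$, with probability $1-o(1)$, every nonempty proper set has edge conductance $\Omega(1)$.*

*Proof.* Take $\zeta=b=1/2$ in Lemma 9. The exceptional probability $p^{(1/8-o(1))d^2}$ is $o(\Pr(\mathcal E))$ by Lemma 2. Sets of $s<d/2$ nodes always span fewer than $sd/4$ edges. Thus every set of at most $\varepsilon_0n$ nodes has a cut of at least half its volume.

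For sets of between $\varepsilon_0n$ and $n/2$ nodes, Lemma 5 for a single edge gives a cut of size $\Omega(nd)$. ∎

### S3.3 Motifs that do not form clusters

We now assume that

$$m_0\ge n,\qquad\text{that is,}\qquad d\ge n^{(1+\gamma)/(2+\gamma)}.\tag{D}$$

Then a single edge has $\nu_H\ge n/p$. By (S1), every other $H$ with $\sigma(H)\ge0$ has $\nu_H\ge n^{3/2}\ge np^{-1/2}$. So (A) and (D) imply (B) and (C), and Lemma 5 applies whenever $\Lambda^{-O(1)}\le\varepsilon\le1/2$.

**Theorem 11.** *Assume (A) and (D), and fix $\beta>0$. Given $\mathcal E$, each of the following holds with probability $1-o(1)$.*

1. *If $M'$ is a fixed motif with $\gamma(M')<\gamma$, every set that is $\beta$-substantial for $M'$ has $\phi_{M'}=\Omega(1)$.*
2. *If no critical subgraph of $M$ contains all the anchors, every set that is $\beta$-substantial for $M$ has $\phi_M\ge(\log(n/d))^{-O(1)}$.*

*Proof.* Put $L=1$ in part 1. Put $M'=M$ and $L=\Lambda^k$ in part 2. For a set $T$, let $X_T$ count the embeddings of $M'$ with all anchors in $T$.

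In part 1, every nonempty overlap has $\sigma(H)>0$. In part 2, every overlap with $\sigma(H)=0$ omits an anchor. In both cases, Lemma 4 bounds the mean of $X_T$, given any seed, by $(O(L|T|/n)+p^{\Omega(1)})\mu'$.

Apply Lemma 3 with $\lambda=2$ to each $T$. By (D), the total failure probability $2^{n-\Omega(m)}$ is negligible. So we may assume that

$$X_T\le\big(O(L|T|/n)+o(1)\big)\mu'\qquad\text{for all }T.$$

In particular, the total motif volume is $O(L\mu')$.

Let $T$ be $\beta$-substantial with $|T|\le n/2$, and let $\varepsilon$ be a small constant divided by $L$. If $|T|\le\varepsilon n$, the instances with all anchors in $T$ supply at most half of its volume. The rest comes from cut instances, so $\phi_{M'}(T)\ge1/(2k')$.

Otherwise, apply Lemma 5 with the set for one anchor inside $T$ and the other sets inside $\bar T$. This gives $\varepsilon^C\mu'$ cut instances, so $\phi_{M'}(T)=\Omega(L^{-C-1})$. ∎

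For example, let $M$ be a 4-clique with a pendant edge, and let $n^{2/3}\le d\ll n$. The only critical subgraph is the clique. If the anchors lie in the clique, Theorem 7 gives a cluster. If the pendant node is an anchor, part 2 rules out a substantial cluster of that quality.

## S4 Triangles in regular graphs

Let $G$ be an undirected random $d$-regular graph, and let $M$ be the triangle with all nodes as anchors. Then $\gamma=0$ and $\mu=(1+o(1))d^3$. Let $0=\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the ordinary normalized Laplacian $\mathcal L$ of $G$. Define the continuous increasing function

$$f(x)=\lfloor x\rfloor+(x-\lfloor x\rfloor)^{2/3}.$$

The rate in part 1 below was obtained for denser graphs in [8]. Lemma 6 gives it throughout our range, and its constant determines the number of communities.

**Theorem 12.** *Let $n^{1/3}\ll d\ll n$, fix $\delta>0$, and put $q=\lfloor\delta\rfloor$.*

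1. *We have $\Pr(\mathcal E)=p^{(f(\delta)+o(1))d^2/2}$.*
2. *Given $\mathcal E$, with probability $1-o(1)$, we have $\lambda_{q+1}=o(1)$ and $\lambda_{q+2}=\Omega(1)$.*

*Proof.* Fix $\delta'>\delta$ and $\zeta>0$ with $(1-\zeta)^3\delta'>\delta$. Plant $\lfloor\delta'\rfloor$ disjoint cliques on $(1-\zeta)d$ nodes each and one more on $(1-\zeta)(\delta'-\lfloor\delta'\rfloor)^{1/3}d$ nodes, rounding down. They contain $((1-\zeta)^3\delta'-o(1))\mu$ instances and at most $f(\delta')d^2/2$ edges. Applying (S2) and letting $\delta'$ decrease to $\delta$ gives the lower bound in part 1.

For the upper bound, fix $a\in(0,1/4)$. On $\mathcal E$, outside a negligible event, Lemma 6 gives a set $S$ of at most $2dp^{-a}$ nodes containing at least $(\delta-o(1))d^3$ instances. Let $x_1\ge x_2\ge\cdots$ be the adjacency eigenvalues of $G[S]$ divided by $d$, and put $z_i=\max(x_i,0)^3\in[0,1]$. The traces of the third and second powers give

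$$\sum_i z_i\ge\delta-o(1),\qquad 2e(G[S])/d^2\ge\sum_i z_i^{2/3}.$$

For a given total, concavity shows that the last sum is smallest when the entries are filled to $1$ in order. So it is at least $f(\delta)-o(1)$.

On the other hand, $dp^{-a}\log n=o(d^2)$. For every fixed $h>0$, (S3) therefore gives

$$\Pr\big(\text{some set of at most }2dp^{-a}\text{ nodes spans at least }hd^2/2\text{ edges}\big)\le p^{(1-2a-o(1))hd^2/2}.\tag{S4}$$

Letting $a$ decrease to $0$ and $h$ increase to $f(\delta)$ proves part 1.

We next bound $\lambda_{q+1}$, which is zero if $q=0$. Let $q\ge1$ and fix $y\in(0,1)$. If $z_q\le y$, every entry from the $q$th onward is at most $y$. Filling the entries in order now gives

$$\sum_i z_i^{2/3}\ge q-1+y^{2/3}f\big((\delta-q+1)/y\big)-o(1).$$

By strict concavity, the limit of the right side exceeds $f(\delta)$. This limit does not depend on $a$. For small $a$, part 1 and (S4) therefore show that $z_q\le y$ has conditional probability $o(1)$.

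When $z_q>y$, there is a $q$-dimensional space of vectors $g$ supported on $S$ with $g^T\mathcal Lg\le(1-y^{1/3})\|g\|^2$. Adding a constant vector to $g$ leaves the quadratic form unchanged and leaves the squared norm at least $(1-|S|/n)\|g\|^2$. By the min-max principle, $\lambda_{q+1}\le1-y^{1/3}+o(1)$. Since $y$ is arbitrary, $\lambda_{q+1}=o(1)$.

Finally, choose $\zeta\in(0,1)$ with $(q+1)(1-\zeta)^2>f(\delta)$, and apply Lemma 9 with $b=(q+1)(1-\zeta)$. By part 1, its exceptional event has conditional probability $o(1)$. By Lemma 5 for a single edge, we may also assume that sets of between $\varepsilon_0n/(q+1)$ and $n/2$ nodes have cut-to-volume ratio at least a constant $c_3>0$.

Suppose that $q+2$ disjoint nonempty sets each have ratio below $\min(\zeta,c_3)$. Then $q+1$ of them have at most $n/2$ nodes, and hence fewer than $\varepsilon_0n/(q+1)$. Each such set $T$ spans more than $(1-\zeta)|T|d/2$ edges, so it has more than $(1-\zeta)d$ nodes. Their union contradicts Lemma 9.

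By the higher-order Cheeger inequality [17], every graph has $j$ disjoint nonempty sets with cut-to-volume ratios $O(j^2\sqrt{\lambda_j})$. Taking $j=q+2$ gives $\lambda_{q+2}=\Omega(1)$. ∎

The same inequality with $j=q+1$ gives $\lfloor1+\delta\rfloor$ disjoint sets whose cut-to-volume ratios tend to zero, and the proof shows that there cannot be more. For $0<\delta<1$, the network is an edge expander and still has the triangle cluster of Theorem 7.
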